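\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_\ge}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cell}{\mathsf{c}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[An integral test for Kesten's lemma]{An Integral Test for the Equicontinuity Assumption in Kesten's Choquet-Deny Lemma}
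\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d>1$ and let iid positive $d\times d$ matrices act on the nonnegative cone. By Kesten's Choquet-Deny lemma, in Mentemeier's form, aperiodicity forces a bounded continuous harmonic function to be constant if its restrictions to the spheres $|v|=e^s$ are equicontinuous in the angle. We require equicontinuity only at an angular scale $r(s)\to0$, and show that no such scale suffices for all aperiodic laws. For finitely supported Zariski dense laws with nonzero drift, under separation and entropy conditions, we find the exact borderline. Its exponential rate is given by a gap $\gamma_1-\gamma_k$ of Lyapunov exponents, and its second order by Kolmogorov's integral test. Every $k\in\{2,\dots,d\}$ occurs. For almost all tuples of $3\times3$ matrices in an open set and almost all weights, $k=2$ if the entropy is below $\gamma_1-\gamma_2$, and $k=3$ if it is above.
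\end{abstract}

\maketitle

\section{Introduction}

Fix $d>1$, let $V=[0,\infty)^d\setminus\{0\}$, and let $\Sp$ be the set of euclidean unit vectors in $V$. Consider iid nonnegative matrices $(A_n)_{n\in\N}$ with law $\mu$ which map $V$ into itself, and put $\Pi_n=A_n\cdots A_1$. A bounded continuous function $L\in\Cb(V)$ is \emph{harmonic} if $L(v)=\E L(A_1v)$ for all $v\in V$.

The law $\mu$ satisfies condition $(C)$ of \cite{M} if the closed semigroup generated by its support contains no matrix with a zero row or column, and the logarithms of the Perron roots of its positive elements generate a dense subgroup of $\R$. Building on Kesten \cite[Lemma 1]{K}, Mentemeier \cite[Theorem 2.2]{M} proved that under $(C)$ a harmonic $L$ is constant as soon as
\begin{equation}\tag{$b$}
\lim_{y\to x}\ \sup_{s\in\R}|L(e^sy)-L(e^sx)|=0\qquad\text{for all }x\in\inte(\Sp).
\end{equation}
Statements of this kind underlie the renewal theory of matrix products \cite{K,GL}.

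This note asks how far $(b)$ can be relaxed. For $r:\R\to(0,1]$, consider equicontinuity at scale $r$:
\begin{equation}\tag{$b_r$}
\lim_{\delta\downarrow0}\ \sup\bigl\{|L(e^sx)-L(e^sy)|:\ s\in\R,\ x,y\in\Sp,\ |x-y|\le\delta r(s)\bigr\}=0.
\end{equation}
For $r\equiv1$ this is the uniform version of $(b)$. Two trajectories approach each other in angle at the rate $\gamma_1-\gamma_2$, where $\gamma_1\ge\dots\ge\gamma_d$ are the Lyapunov exponents. This suggests that the critical scale is about $\exp(-(\gamma_1-\gamma_2)s/\gamma_1)$. We will see that the guess needs a correction of iterated logarithm size. More surprisingly, $\gamma_2$ may have to be replaced by any of the lower exponents, and which one it is may depend on the weights of $\mu$ and not only on its support.

We know of no earlier result on the critical scale. For affine maps of the line, the existence of nonconstant bounded continuous harmonic functions was studied in \cite{BDM}. Our proof of constancy ends with the martingale argument of \cite{K,M}. To reach that point, we produce periods of the martingale limit. This is the classical method of Azencott, Guivarc'h and Raugi; see \cite{BF} for its history and a recent application. The periods come from a variant of the exponential drift of Benoist and Quint \cite{BQ1}, combined with a decomposition of entropy into scales in the spirit of Hochman \cite{H}. Projections along Oseledets subspaces play a similar role in the dimension theory of \cite{BHR,LPX}.

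\section{Statement of Results}

Within the full scope of condition $(C)$, no scale tending to zero will do.

\begin{thm}\label{thm:general}
Let $d>1$ and let $r:\R\to(0,1]$ satisfy $r(s)\to0$ as $s\to\infty$. There are a law $\mu$ on positive invertible matrices satisfying $(C)$ and a nonconstant harmonic $L\in\Cb(V)$ satisfying $(b_r)$.
\end{thm}

That law has unbounded support. Our main concern is the following class.

\begin{defin}
The law $\mu$ satisfies condition $(Z)$ if its support is a finite set of invertible matrices with positive entries which generates a Zariski dense subgroup of $GL(d,\R)$, and $\gamma_1\ne0$. It is \emph{separated} if the cones $aV$, $a\in\supp\mu$, are pairwise disjoint.
\end{defin}

Assume $(Z)$. Then $\gamma_1>\dots>\gamma_d$, see \cite{BQ2}. Write $\sigma_1(g)\ge\dots\ge\sigma_d(g)$ for the singular values of $g$, so that $\sigma_1(g)=\|g\|$, and put
$$H(\mu)=-\sum_a\mu(a)\log\mu(a),\qquad \Theta_j=\sum_{1\le i<i'\le j}(\gamma_i-\gamma_{i'}).$$
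For $2\le k\le d$, let $\tau_k^2$ be the variance in the central limit theorem for
$$Z_n=\log\sigma_k(\Pi_n)-\frac{\gamma_k}{\gamma_1}\log\sigma_1(\Pi_n).$$
We will see that $\tau_k>0$. Call $\phi:[1,\infty)\to[2,\infty)$ \emph{admissible} if it is nondecreasing, $\phi(u)=O(\log u)$ as $u\to\infty$, and $\sqrt u\,\phi(u)$ is Lipschitz. Define
$$r_{k,\phi}(s)=\exp\bigl(-(\gamma_1-\gamma_k)u-\tau_k\sqrt u\,\phi(u)\bigr),\qquad u=\max(1,s/\gamma_1),$$
and
$$I(\phi)=\int_1^\infty\phi(u)\,e^{-\phi(u)^2/2}\,\frac{du}{u}.$$
For instance, if $\phi(u)=c\sqrt{2\log\log u}$ for large $u$, then $I(\phi)=\infty$ exactly when $c\le1$.

We regard $\omega=(A_1,A_2,\dots)$ as a point of $\Omega=(\supp\mu)^{\N}$, with shift $\theta$. For a word $w=(a_1,\dots,a_n)$, possibly empty, let $[w]=a_n\cdots a_1$, and let $w\omega$ be the concatenation. For $0\le j<d$, let
$$K_j(\omega)=\{v\in\R^d:\ \limsup\nolimits_n n^{-1}\log|\Pi_nv|\le\gamma_{j+1}\},$$
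and put $K_d(\omega)=\{0\}$. By Oseledets' theorem $K_j$ a.s.\ has codimension $j$, and $A_1K_j(\omega)=K_j(\theta\omega)$. The next condition says that, up to an exponentially small probability, separation survives the projection along $K_k$.

\begin{defin}
The law $\mu$ satisfies $(S_k)$ if there are $\epsilon>0$ and Borel sets $\cB_n\subset\Omega$ with $\Prob(\cB_n)=O(e^{-\epsilon n})$ such that, for a.e.\ $\omega$ and all $n\ge1$,
$$[w]V\cap\bigl([w']V+K_k(\omega)\bigr)=\emptyset$$
whenever $w,w'$ are words of length $n$ with different last letters and $w\omega,w'\omega\notin\cB_n$.
\end{defin}

Every separated law satisfies $(S_d)$, with $\cB_n=\emptyset$.

\begin{thm}\label{thm:main}
Let $\mu$ satisfy $(Z)$, let $2\le k\le d$, let $\phi$ be admissible and $r=r_{k,\phi}$.
\begin{enumerate}[(1)]
\item Suppose that $k=2$, or that $\mu$ is separated and $H(\mu)>\Theta_{k-1}$. If $I(\phi)=\infty$, then every harmonic $L\in\Cb(V)$ satisfying $(b_r)$ is constant.
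\item Suppose that $\mu$ satisfies $(S_k)$. If $I(\phi)<\infty$, then there is a nonconstant harmonic $L\in\Cb(V)$ satisfying $(b_r)$.
\end{enumerate}
\end{thm}

Say that a law satisfying $(Z)$ has \emph{index} $k$ if the conclusions of (1) and (2) both hold for all admissible $\phi$. A law has at most one index, because the rates $\gamma_1-\gamma_k$ are distinct.

\begin{cor}\label{cor}
A separated law satisfying $(Z)$ and $H(\mu)>\Theta_{d-1}$ has index $d$. The entropy condition is automatic for $d=2$, and reads $H(\mu)>\gamma_1-\gamma_2$ for $d=3$.
\end{cor}

\begin{thm}\label{thm:ex}
Let $2\le k\le d$. There are $m\ge2$ and a nonempty open set $\mathcal U$ of $m$-tuples of positive $d\times d$ matrices with the following properties.
\begin{enumerate}[(1)]
\item For Lebesgue almost every tuple in $\mathcal U$, the uniform law on the tuple has index $k$.
\item Let $d=k=3$. For almost every $(a_i)\in\mathcal U$ and almost every probability vector $(p_i)$, the law $\mu=\sum p_i\delta_{a_i}$ has index $2$ if $H(\mu)<\gamma_1-\gamma_2$, and index $3$ if $H(\mu)>\gamma_1-\gamma_2$. Each inequality holds on a nonempty open set of probability vectors.
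\end{enumerate}
\end{thm}

Thus the critical exponential rate can jump when only the weights are changed, and the entropy bound in Theorem \ref{thm:main} is optimal for $d=k=3$. We do not claim that it is optimal for $k\ge4$, nor that every law satisfying $(Z)$ has an index.

Section \ref{sec:Z} collects what we need about products of random matrices. The two halves of Theorem \ref{thm:main} are proved in Sections \ref{sec:div} and \ref{sec:conv}, and Theorems \ref{thm:ex} and \ref{thm:general} in the last two sections. The constants $c,C>0$ may change from line to line.

\section{Implications of Condition $(Z)$}\label{sec:Z}

In Sections \ref{sec:Z}--\ref{sec:conv}, condition $(Z)$ is in force, $\phi$ is admissible and $r=r_{k,\phi}$. Note that $\log r$ is Lipschitz.

As the support is finite and consists of positive matrices, the entries of a nonempty product $[w]$ are comparable to each other, uniformly in $w$. Any limit point of $\Pi_n/\|\Pi_n\|$ inherits this property and vanishes on $K_1(\omega)$. Hence $K_1(\omega)$ is the kernel of a unit functional $\ell_\omega$, and
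\begin{equation}\label{eq:pos}
|[w]v|\asymp\|[w]\|\,|v|,\qquad \ell_\omega(v)\asymp|v|\qquad(v\in V),
\end{equation}
with constants depending only on $\mu$.

For a subspace $K$, let $Q_K$ be the orthogonal projection with kernel $K$. Abbreviate $Q_j(\omega)=Q_{K_j(\omega)}$, and let $\xi_j(\omega)\in\bigwedge^{d-j}\R^d$ be a unit multivector representing $K_j(\omega)$. Then $|Q_jv|=|v\wedge\xi_j|$. Put $U_n=\gamma_1^{-1}\log\|\Pi_n\|$; this sequence has bounded increments.

Irreducible rational representations of $GL(d,\R)$ are strongly irreducible and proximal on Zariski dense semigroups. Therefore the following known results apply.

\begin{prop}\label{prop:known}\mbox{}
\begin{enumerate}[(i)]
\item \textup{(\cite[Chapter III]{BL}, \cite[Section 5]{BQ1})} Let $\pi$ be an irreducible rational representation of $GL(d,\R)$ on a euclidean space, and let $g_1,g_2,\dots$ be iid copies of $A_1^{-1}$. For each $\epsilon>0$ there is $c>0$ such that for all vectors $\psi$,
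$$\Prob\bigl(|\pi(g_p\cdots g_1)\psi|\ge c\,\|\pi(g_p\cdots g_1)\|\,|\psi|\text{ for all }p\ge0\bigr)\ge1-\epsilon.$$
\item \textup{(\cite[Chapters 4 and 14]{BQ2})} The law of $K_j$ is the unique stationary law for the action of $A_1^{-1}$ on subspaces of codimension $j$. Moreover, $\Prob(|\langle\xi_j,y\rangle|\le\eta)\le C\eta^c$ for all $\eta>0$ and all unit $y\in\bigwedge^{d-j}\R^d$.
\item \textup{(\cite[Chapter 13]{BQ2}, \cite{GG}, \cite{CDM})} Let $X_n=(\log\sigma_i(\Pi_n)-n\gamma_i)_{i\le d}$. For each $\epsilon>0$, $\Prob(|X_n|>\epsilon n)$ decays exponentially. On an enlarged probability space, $X_n$ is a.s.\ within $o(n^{2/5})$ of a centered Brownian motion at time $n$. The support of its Gaussian law contains the hyperplane $\sum x_i=0$.
\end{enumerate}
\end{prop}

The functional $x_k-(\gamma_k/\gamma_1)x_1$ vanishes on that hyperplane only if $d=2$ and $\gamma_2=-\gamma_1$. In that case $Z_n=\log|\det\Pi_n|$ is a centered random walk, which is nondegenerate by Zariski density. So $\tau_k>0$ in all cases.

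\begin{lem}\label{lem:sing}
Almost surely, for all large $n$ and $1\le j\le d$, with $\sigma_i=\sigma_i(\Pi_n)$,
\begin{equation}\label{eq:sing}
\|\Pi_n|_{K_{j-1}(\omega)}\|\le n^C\sigma_j,\qquad\|Q_j(\omega)\Pi_n^{-1}\|\le n^C/\sigma_j.
\end{equation}
Furthermore, for $i\le j$ the $i$-th singular value of $Q_j(\theta^n\omega)\Pi_n$ lies in $[n^{-C}\sigma_i,\sigma_i]$.
\end{lem}

\begin{proof}
Let $J_j=|\Pi_n\xi_j(\omega)|=|\Pi_n^{-1}\xi_j(\theta^n\omega)|^{-1}$. Since $\theta^n\omega$ is independent of $\Pi_n$, we may apply Proposition \ref{prop:known}(ii) with $y$ the direction most expanded by $\bigwedge^{d-j}\Pi_n^{-1}$. By the Borel-Cantelli lemma, $J_j\le n^C\sigma_{j+1}\cdots\sigma_d$ for large $n$.

The singular values of $\Pi_n|_{K_{j-1}}$ are at least $\sigma_j,\dots,\sigma_d$ respectively, and their product is $J_{j-1}$. This gives the first bound. The second follows from
$$|Q_j(\omega)\Pi_n^{-1}v|=J_j\,|\Pi_n^{-1}(v\wedge\xi_j(\theta^n\omega))|\le J_j|v|/(\sigma_j\cdots\sigma_d).$$
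Finally, the nonzero singular values of $Q_j(\theta^n\omega)\Pi_n$ are at most $\sigma_1,\dots,\sigma_j$ respectively, and their product is $|\det\Pi_n|/J_j$.
\end{proof}

\begin{lem}\label{lem:test}
Let
$$R_n=\frac{\sigma_k(\Pi_n)}{\|\Pi_n\|\,r(\log\|\Pi_n\|)}.$$
If $I(\phi)=\infty$, then a.s.\ $\log R_n\le-n^{2/5}$ infinitely often. If $I(\phi)<\infty$, then a.s.\ $\log R_n\ge n^{2/5}$ for all large $n$.
\end{lem}

\begin{proof}
For large $n$ we have $\log R_n=Z_n+\tau_k\sqrt{U_n}\,\phi(U_n)$. By Proposition \ref{prop:known}(iii), $U_n=n+o(n^{2/3})$ and $Z_n=\tau_kB(n)+o(n^{2/5})$ for a standard Brownian motion $B$. The oscillation of $B$ on $[n-n^{2/3},n+n^{2/3}]$ is a.s.\ $O(n^{1/3}\log n)$. Therefore
\begin{equation}\label{eq:asip}
\log R_n=\tau_k\bigl(B(u)+\sqrt u\,\phi(u)\bigr)+o(n^{2/5})\quad\text{uniformly in }|u-U_n|\le C.
\end{equation}

Kolmogorov's test \cite[Sections 1.8 and 4.12]{IM} states that for continuous nondecreasing $\psi\ge1$, the event that $B(u)<-\sqrt u\,\psi(u)$ for arbitrarily large $u$ has probability $1$ if $I(\psi)=\infty$, and $0$ otherwise. The functions $\phi\pm1/\phi$ are nondecreasing, and their integrals converge if and only if $I(\phi)$ does.

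So if $I(\phi)=\infty$, then $B(u)+\sqrt u\,\phi(u)\le-\sqrt u/\phi(u)$ for arbitrarily large $u$. If $I(\phi)<\infty$, then $B(u)+\sqrt u\,\phi(u)\ge\sqrt u/\phi(u)$ for all large $u$. Every large $u$ is within bounded distance of some $U_n$, and $\phi(u)=O(\log u)$. Now apply \eqref{eq:asip}.
\end{proof}

The last lemma describes how a small matrix grows under conjugation by an independent past. Let $A_0,A_{-1},\dots$ be further iid matrices with law $\mu$, and put $G_p=A_0A_{-1}\cdots A_{1-p}$.

\begin{lem}\label{lem:drift}
Let $2\le j<d$. There is $C$ such that for every subspace $K$ of codimension $j$ and every $d\times d$ matrix $N$, with probability at least $3/4$,
$$\frac1C\min_{\lambda\in\R}\|Q_K(N-\lambda\Id)\|\le\frac{\sigma_j(G_p)}{\sigma_1(G_p)}\,\bigl\|Q_{G_p^{-1}K}\,G_p^{-1}NG_p\bigr\|\le C\|N\|$$
for all $p\ge0$.
\end{lem}

\begin{proof}
Let $GL(d,\R)$ act on $\operatorname{Hom}(\R^d,\bigwedge^{d-j+1}\R^d)$ by $(g\psi)(v)=g\,\psi(g^{-1}v)$, and equip this space with the Hilbert-Schmidt norm $\|\cdot\|_2$. The maps $v\mapsto v\wedge\xi'$ form an invariant subspace $W_0$. Its orthogonal complement $W$ is invariant too, and irreducible by Pieri's rule. Since $j\ge2$, $W$ contains $e_1^*\otimes e_j\wedge\dots\wedge e_d$. Hence $G_p^{-1}$ has norm $\sigma_1/(\sigma_j\cdots\sigma_d)$ both on $W$ and on the whole space, where $\sigma_i=\sigma_i(G_p)$.

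Let $\xi$ be a unit multivector representing $K$, and $\psi(v)=Nv\wedge\xi$. Then
$$\|Q_{G_p^{-1}K}\,G_p^{-1}NG_p\|_2=\|G_p^{-1}\psi\|_2\,/\,|G_p^{-1}\xi|.$$
Apply Proposition \ref{prop:known}(i) with $\epsilon=1/8$ to $\xi$ and to the $W$-component $\psi_W$ of $\psi$. This gives the assertion with $\|\psi_W\|_2$ in place of the minimum.

Suppose that $\psi_W=0$, that is, $Nv\wedge\xi=v\wedge\xi'$ for all $v$. For $x\in K$ we get $v\wedge\xi'\wedge x=0$ for all $v$, and so $\xi'\wedge x=0$, because $d-j+1<d$. Thus $\xi'=\lambda\xi$ and $Q_K(N-\lambda\Id)=0$ for some $\lambda$. The converse is clear. So $\|\psi_W\|_2$ and $\min_\lambda\|Q_K(N-\lambda\Id)\|$ are seminorms in $N$ with the same kernel, and are therefore comparable. By rotation invariance the constants do not depend on $K$.
\end{proof}

\section{Proof of the Main Theorem: The Divergent Case}\label{sec:div}

Let $L\in\Cb(V)$ be harmonic, and put
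$$F(v,\omega)=\limsup_{n\to\infty}L(\Pi_nv).$$
Then $F(v,\omega)=F(A_1v,\theta\omega)$. By martingale convergence, for each $v$ the limit exists a.s., and $L(v)=\E F(v,\cdot)$.

Say that $F$ is \emph{$K_j$-invariant at $\omega$} if there is a Lebesgue conull subset of $V$ on which $v-v'\in K_j(\omega)$ implies $F(v,\omega)=F(v',\omega)$. As $V$ is convex, this holds if and only if the distributional derivatives of $F(\cdot,\omega)$ along $K_j(\omega)$ vanish on $\inte(V)$. If it holds at $\theta\omega$, then it holds at $\omega$. By ergodicity it therefore has probability $0$ or $1$.

Condition $(b_r)$ will give $K_{k-1}$-invariance. The main step is that entropy supplies the remaining directions.

\begin{prop}\label{prop:key}
Let $\mu$ be separated, $2\le j<d$ and $H(\mu)>\Theta_j$. If $F$ is a.s.\ $K_j$-invariant, then it is a.s.\ $K_{j-1}$-invariant.
\end{prop}

\begin{proof}
Suppose not, so that $K_{j-1}$-invariance fails almost surely. We will deduce $H(\mu)\le\Theta_j$. Fix $\delta>0$ and $q\in\N$. The constants $C,C_1,C_2$ below do not depend on $\delta$, $q$ or $n$.

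\smallskip
\emph{Step 1: no small periods.} Let $e_\omega$ be a unit vector spanning $K_{j-1}(\omega)\cap K_j(\omega)^\perp$, and put $T_{\omega,s}v=v+s\,\ell_\omega(v)e_\omega$. Call $s$ a \emph{period at $\omega$} if $F(T_{\omega,s}v,\omega)=F(v,\omega)$ for a.e.\ $v\in V\cap T_{\omega,s}^{-1}V$. If nonzero periods accumulate at $0$, then passing to the limit in the difference quotients shows that the derivative of $F(\cdot,\omega)$ along $e_\omega$ vanishes. So a.s.\ they do not.

By the theorems of Lusin and Egorov, there are $\epsilon\in(0,1/2)$ and a compact set $\Omega_\delta\subset\Omega$ with $\Prob(\Omega_\delta)>1-\delta$ such that:
\begin{itemize}
\item no $\omega\in\Omega_\delta$ has a period with $0<|s|\le\epsilon$;
\item the subspaces $K_i(\omega)$ and $F(\cdot,\omega)\in L^1_{\rm loc}(\inte V)$ are continuous functions of $\omega\in\Omega_\delta$;
\item the bounds \eqref{eq:sing} and $\sigma_{i+1}(\Pi_n)\le e^{-cn}\sigma_i(\Pi_n)$, $i<d$, hold on $\Omega_\delta$ from a common index onwards.
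\end{itemize}

\smallskip
\emph{Step 2: cells.} Write $\omega=w\omega^+$, where $w$ has length $n$. Choose measurably a linear map $P=P(\omega^+):\R^d\to\R^j$ with $|Pv|=|Q_j(\omega^+)v|$, and put $P_w=P[w]$.

Fix a maximal $1$-separated set in the symmetric space $GL(j,\R)/O(j)$, and a representative for each of its points. Let $g_w$ be the first representative within distance $1$ of $(P_wP_w^{\top})^{1/2}O(j)$. The $j$ singular values of $g_w^{-1}P_w$ then lie in $[1/C,C]$. Define the \emph{cell} of $w$ and its position in the cell by
$$\cell_w=\bigl(g_w,\lfloor n\log\|g_w^{-1}P_w\|_2\rfloor\bigr),\qquad Y_w=\frac{g_w^{-1}P_w}{\|g_w^{-1}P_w\|_2}\in\R^{j\times d}.$$

The logarithms $x_1\ge\dots\ge x_j$ of the singular values of $P_w$ are always $O(n)$. By Lemma \ref{lem:sing}, $x_i/n\to\gamma_i$ in probability. In these coordinates the invariant volume has density proportional to $\prod_{i<i'}\sinh(x_i-x_{i'})$. By volume counting, $\cell_w$ takes at most $e^{Cn}$ values, and with probability $1-o(1)$ it lies in a fixed set of $e^{n\Theta_j+o(n)}$ values. So its Shannon entropy satisfies
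$$H(\cell_w)\le n\Theta_j+o(n).$$

Fix $x\in\Sp$. For distinct words $w,w'$ of length $n$, cancelling their common final segment and using separation gives $|[w]x\wedge[w']x|\ge e^{-Cn}$. Now
$$|P_wx\wedge P_{w'}x|=|[w]x\wedge[w']x\wedge\xi_j(\omega^+)|.$$
As $j\ge2$, the right side is at least $e^{-Cn}|\langle\xi_j(\omega^+),y\rangle|$ for a unit vector $y$ depending only on $w,w'$. By Proposition \ref{prop:known}(ii) and a union bound, it is at least $e^{-Cn}$, with a larger $C$, for all pairs at once, outside a set of $\omega^+$ of probability $o(1)$. Outside that set, distinct words in the same cell satisfy $\|Y_w-Y_{w'}\|_2\ge e^{-Cn}$.

Let $\cD_i$ be the dyadic cube of side $2^{-i}$ containing $Y_w$, and let $h(i)=H(\cD_i\mid\cell_w,\omega^+)$. For a suitable integer $C_1$, the triple $(\omega^+,\cell_w,\cD_{C_1n})$ determines $w$ outside the exceptional set. Hence
\begin{equation}\label{eq:ent}
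nH(\mu)=H(w\mid\omega^+)\le n\Theta_j+h(C_1n)+o(n).
\end{equation}

\smallskip
\emph{Step 3: two close words.} Fix $\omega^+$ at which $F$ is $K_j$-invariant. Let $w,w'$ lie in the same cell, with $0<\eta:=\|Y_w-Y_{w'}\|_2\le1$. Put
$$N=Y_w^\top(Y_wY_w^\top)^{-1}(Y_{w'}-Y_w),\qquad K=\ker P_w.$$
Then $\|N\|\le C\eta$ and $P_{w'}=e^tP_w(\Id+N)$ with $|t|\le1/n$. Moreover $Y_wQ_K(N-\lambda\Id)=Y_{w'}-(1+\lambda)Y_w$, whence $\|Q_K(N-\lambda\Id)\|\ge c\eta$ for all $\lambda$.

Put the same $p$ letters in front of both words:
$$\omega_p=(A_{1-p},\dots,A_0)\,w\,\omega^+,\qquad\omega'_p=(A_{1-p},\dots,A_0)\,w'\,\omega^+.$$
Let $D_p=Q_j(\omega_p)G_p^{-1}NG_p$ and $T_p=e^t(\Id+D_p)$. The kernel of $P_wG_p$ is $K_j(\omega_p)=G_p^{-1}K$, so $P_wG_pT_p=P_{w'}G_p$. If $\|D_p\|<1$, then $T_p$ is invertible, and $K_j$-invariance at $\omega^+$ yields
\begin{equation}\label{eq:rel}
F(T_pv,\omega_p)=F(v,\omega_p')\qquad\text{for a.e. }v\in V\cap T_p^{-1}V.
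\end{equation}
Write $\chi_p=\sigma_1(G_p)/\sigma_j(G_p)$. By Lemma \ref{lem:drift}, for a set of pasts of probability at least $3/4$,
\begin{equation}\label{eq:size}
\eta\chi_p/C_2\le\|D_p\|\le C_2\,\eta\chi_p\qquad\text{for all }p.
\end{equation}

\smallskip
\emph{Step 4: good scales.} Choose $\Lambda>1$ such that always $\chi_{p+1}\le\Lambda\chi_p$, and put $\epsilon'=\epsilon/(C_2\Lambda d)$. For $i$ with $\epsilon'2^i>1$, let $p(i)$ be the first $p$ with $\chi_p\ge\epsilon'2^i$. It depends only on the past, and
\begin{equation}\label{eq:stop}
\epsilon'2^i\le\chi_{p(i)}\le\Lambda\epsilon'2^i.
\end{equation}
Call $w$ \emph{$i$-good} for $\omega^+$ if $\Prob(\omega_{p(i)}\notin\Omega_\delta\mid w,\omega^+)<1/4$.

By \eqref{eq:stop}, each $p$ equals $p(i)$ for at most $1+\log_2\Lambda$ values of $i$. Since $\chi_p$ grows exponentially, $p(C_1n)\le Cn$ with probability $1-o(1)$. For fixed $p$, the sequence $\omega_p$ has law $\Prob$. So Markov's inequality gives
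\begin{equation}\label{eq:bad}
\sum_{i\le C_1n}\Prob(w\text{ is not $i$-good})\le C\sum_{p\le Cn}\Prob(\omega_p\notin\Omega_\delta)+o(n)\le C\delta n+o(n).
\end{equation}

We claim that there is $i_0$ with the following property for all $n,i\ge i_0$ and a.e.\ $\omega^+$:
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{if two $i$-good words $w,w'$ share their cell and their cube $\cD_i$,}\\
\text{then }\|Y_w-Y_{w'}\|_2\le2^{-i-q}.
\end{gathered}
\end{equation}
Otherwise there is a sequence of counterexamples with $n,i\to\infty$, in which $2^{-i-q}<\eta\le d\,2^{-i}$. For each of them we can choose a past such that \eqref{eq:size} holds and $\omega_p,\omega_p'\in\Omega_\delta$ for $p=p(i)$. Indeed, each of these three requirements fails with probability at most $1/4$. By \eqref{eq:size} and \eqref{eq:stop},
$$\epsilon'2^{-q}/C_2\le\|D_p\|\le\epsilon,\qquad\|N\|\le C/\chi_p,\qquad p\to\infty.$$
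The sequences $\omega_p$ and $\omega_p'$ share their first $p$ letters. Along a subsequence they therefore converge to the same $\omega^*\in\Omega_\delta$, and $D_p\to D^*$ with $0<\|D^*\|\le\epsilon$.

The uniform bounds of Step 1 give, with $\sigma_l=\sigma_l(G_p)$,
\begin{align*}
\|Q_{j-1}(\omega_p)D_p\|&\le\frac{p^C}{\sigma_{j-1}}\,\|N\|\,\sigma_1\le Cp^C\frac{\sigma_j}{\sigma_{j-1}}\to0,\\
\|D_p|_{K_1(\omega_p)}\|&\le\frac{p^C}{\sigma_j}\,\|N\|\,p^C\sigma_2\le Cp^{2C}\frac{\sigma_2}{\sigma_1}\to0.
\end{align*}
So $D^*$ vanishes on $K_1(\omega^*)$ and has its range in $K_{j-1}(\omega^*)\cap K_j(\omega^*)^\perp$. As $t\to0$, this means that $T_p\to T_{\omega^*,s}$ with $0<|s|\le\epsilon$. Passing to the limit in \eqref{eq:rel}, we find that $s$ is a period at $\omega^*$. This contradicts Step 1 and proves \eqref{eq:claim}.

\smallskip
\emph{Step 5: conclusion.} By \eqref{eq:claim}, once $\omega^+$, the cell and $\cD_i$ are given, the $i$-good words occupy at most $2^{jd}$ cubes of level $i+q$. All words together occupy at most $2^{jdq}$. Conditioning on whether $w$ is $i$-good, we obtain for $n,i\ge i_0$
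$$h(i+q)-h(i)\le C+Cq\,\Prob(w\text{ is not $i$-good}).$$
Sum over $i_0\le i\le C_1n$. The left sides add up to at least $q\,h(C_1n)-o(n)$, so \eqref{eq:bad} gives $h(C_1n)\le C(1/q+\delta)n+o(n)$. By \eqref{eq:ent}, $H(\mu)\le\Theta_j+C(1/q+\delta)$. Since $q$ and $\delta$ were arbitrary, this contradicts our assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
As in \cite{M}, it suffices to treat the functions $v\mapsto\int L(e^sv)f(s)\,ds$ for smooth compactly supported $f$. They are harmonic, and they satisfy $(b_r)$ because $\log r$ is Lipschitz. So we may assume $|L(e^sv)-L(v)|\le C|s|$. Together with $(b_r)$, this gives
\begin{equation}\label{eq:mod}
\lim_{\delta\downarrow0}\ \sup\bigl\{|L(v)-L(v')|:\ |v-v'|\le\delta|v|\,r(\log|v|)\bigr\}=0.
\end{equation}

For a.e.\ $\omega$, the sequence $L(\Pi_nv)$ converges for a.e.\ $v$. Take two such points with $v-v'\in K_{k-1}(\omega)$. By \eqref{eq:pos} and \eqref{eq:sing},
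$$\frac{|\Pi_nv-\Pi_nv'|}{|\Pi_nv|\,r(\log|\Pi_nv|)}=O(n^CR_n).$$
By Lemma \ref{lem:test} this tends to $0$ along a subsequence, so \eqref{eq:mod} gives $F(v,\omega)=F(v',\omega)$. Thus $F$ is a.s.\ $K_{k-1}$-invariant. If $k\ge3$, apply Proposition \ref{prop:key} for $j=k-1,\dots,2$, noting that $\Theta_j\le\Theta_{k-1}$. In all cases, $F$ is a.s.\ $K_1$-invariant.

So $F(\cdot,\omega)$ agrees a.e.\ with a function of $\log\ell_\omega(v)$. That function may be taken $C$-Lipschitz, since $|F(e^sv,\omega)-F(v,\omega)|\le C|s|$. Taking expectations and using \eqref{eq:pos} and the continuity of $L$, we arrive at
\begin{equation}\label{eq:lip}
|L(v)-L(v')|\le C\,\frac{|v-v'|}{\min(|v|,|v'|)}\qquad(v,v'\in V).
\end{equation}

In particular $(b)$ holds, and the argument of \cite{K,M} finishes the proof. We recall it. Let $w$ be a nonempty word and $\lambda$ the Perron root of $[w]$. Almost surely, arbitrarily high powers of $w$ occur in $\omega$. Hence there are times $n\to\infty$ at which $|\Pi_{n+|w|}v-\lambda\Pi_nv|=o(|\Pi_nv|)$, where $|w|$ is the length of $w$. By \eqref{eq:lip}, $F(v,\omega)=F(\lambda v,\omega)$ a.s., and so $L(v)=L(\lambda v)$.

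The numbers $\log\lambda$ generate a dense subgroup of $\R$, because the semigroup is strongly irreducible and proximal \cite[Proposition 2.5]{GL}. Therefore $L$ is constant on rays. The angle between $\Pi_nv$ and $\Pi_nv'$ tends to $0$, so \eqref{eq:lip} now gives $L(v)=L(v')$.
\end{proof}

\section{Proof of the Main Theorem: The Convergent Case}\label{sec:conv}

We construct a shift invariant variable which records whether the trajectory, seen modulo $K_k$, could have started near a given point without ever being contracted below the scale $r$.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Put $u(v)=\gamma_1^{-1}\log|v|$ and $\rho(u)=r(\gamma_1u)\exp((1+u_+)^{1/3})$. Then $\log\rho$ is Lipschitz. Let $\cG$ be the set of Oseledets regular $\omega$ such that for all $m\ge0$:
\begin{enumerate}[({G}1)]
\item $U_m\ge m/2-C_0$;
\item $\|Q_k(\omega)\Pi_m^{-1}\|\,\|\Pi_m\|\,\rho(U_m)\le C_0$;
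\item $\theta^{m-l}\omega\notin\cB_l$ whenever $C_0+m^{1/8}\le l\le m$.
\end{enumerate}
By Lemmas \ref{lem:sing} and \ref{lem:test}, the left side of (G2) tends to $0$ a.s. Also $\sum_m\sum_{l\ge m^{1/8}}\Prob(\cB_l)<\infty$. So we can fix $C_0$ with $\Prob(\cG)>0$.

\smallskip
\emph{Step 1: the function.} Choose a unit vector $v_0$ and $\eta\le1/2$ such that the ball $B_\eta(v_0)$ lies in $V$. For $n\ge0$ and any word $w$, put
$$f_{n,w}(v,\omega)=\mathbf 1_{\cG}(w\theta^n\omega)\Bigl(1-\eta^{-1}\bigl|Q_k(w\theta^n\omega)([w]^{-1}\Pi_nv-v_0)\bigr|\Bigr)_+,$$
and define
$$F(v,\omega)=\sup_{n,w}f_{n,w}(v,\omega),\qquad L(v)=\E F(v,\cdot)\in[0,1].$$
We have $f_{n,w}(v,\omega)=f_{n+1,wA_{n+1}}(v,\omega)$ and $f_{n,w}(A_1v,\theta\omega)=f_{n+1,w}(v,\omega)$. Hence $F(A_1v,\theta\omega)=F(v,\omega)$, and so $L(v)=\E L(A_1v)$. The first identity also lets us restrict the supremum to \emph{reduced} pairs: those where $n=0$, or $w$ is empty, or the last letter of $w$ differs from $A_n$.

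\smallskip
\emph{Step 2: the modulus of continuity.} Let $v,v'\in V$ with $u:=u(v)\ge0$ and $|v-v'|\le|v|/2$. Call a reduced pair \emph{active} if $f_{n,w}(\tilde v,\omega)>0$ for some $\tilde v\in\{v,v'\}$. Then $w\theta^n\omega\in\cG$ and
\begin{equation}\label{eq:meet}
\Pi_n\tilde v\in[w]B_\eta(v_0)+K_k(\theta^n\omega).
\end{equation}
Apply $\ell_{\theta^n\omega}$ and use \eqref{eq:pos}. With $m=|w|$, this gives
\begin{equation}\label{eq:level}
\|[w]\|\asymp\|\Pi_n\|\,|v|,\qquad U_m(w\theta^n\omega)=u+U_n(\omega)+O(1).
\end{equation}
By (G1) and the boundedness of the increments,
\begin{equation}\label{eq:length}
cU_n(\omega)-C\le m\le C(1+u+n).
\end{equation}

Let $\cA_M$ be the event that for all $n>M$ we have $U_n\ge n/2$ and $\theta^{n-l}\omega\notin\cB_l$, where $l=\lceil\sqrt n\rceil$. Then $\Prob(\cA_M)\to1$ as $M\to\infty$. Let $M$ be large, let $\omega\in\cA_M$, and let $(n,w)$ be active with $n>M$. By \eqref{eq:length}, $m\ge l$.

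The final segments $w_1$ of $(A_1,\dots,A_n)$ and $w_2$ of $w$, both of length $l$, have different last letters. By \eqref{eq:meet}, $[w_1]V$ meets $[w_2]V+K_k(\theta^n\omega)$. Since $w_1\theta^n\omega\notin\cB_l$, condition $(S_k)$ forces $w_2\theta^n\omega\in\cB_l$, outside a null set of $\omega$. By (G3) and \eqref{eq:length},
$$\sqrt n\le l<C_0+m^{1/8}\le C(1+u+n)^{1/8}.$$
Consequently, a.s.\ on $\cA_M$, every active pair has $n\le M+C(1+u)^{1/4}$.

By (G2) and \eqref{eq:level}, for such a pair the Lipschitz constant of $f_{n,w}(\cdot,\omega)$ is at most
$$\frac{C\,\|\Pi_n\|}{\|[w]\|\,\rho(U_m(w\theta^n\omega))}\le\frac{Ce^{Cn}}{|v|\,\rho(u)}\le\frac{Ce^{CM}}{|v|\,r(\log|v|)}.$$
In the last step, the factor $\exp((1+u)^{1/3})$ in $\rho$ absorbs $\exp(C(1+u)^{1/4})$. It follows that
\begin{equation}\label{eq:final}
|L(v)-L(v')|\le1-\Prob(\cA_M)+Ce^{CM}\frac{|v-v'|}{|v|\,r(\log|v|)}.
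\end{equation}
For $|v-v'|>|v|/2$ this holds trivially once $C\ge2$.

If $u(v)<0$, stop both martingales $L(\Pi_nv)$ and $L(\Pi_nv')$ at the first $n$ with $u(\Pi_nv)\ge0$. At that time $u(\Pi_nv)\le C$, and $|\Pi_n(v-v')|/|\Pi_nv|\le C|v-v'|/|v|$ by \eqref{eq:pos}. So \eqref{eq:final} holds for all $v,v'\in V$, with a larger $C$. As $M$ is arbitrarily large, $L$ is continuous and satisfies $(b_r)$.

\smallskip
\emph{Step 3: $L$ is not constant.} On $\cG$ we have $F(v_0,\omega)=1$. Since
$$L(\Pi_nv_0)=\E\bigl(F(v_0,\cdot)\mid A_1,\dots,A_n\bigr)\to F(v_0,\omega)\quad\text{a.s.},$$
the supremum of $L$ is $1$.

Now consider the points $\lambda v_0$ with $0\le u(\lambda v_0)\le1$. By Step 2, for a.e.\ $\omega$ only finitely many reduced pairs give a positive term at any of them. Each term equals $1$ for at most one $\lambda$, because $K_k\subset K_1$ does not contain $v_0$. So $F(\lambda v_0,\omega)<1$ for a.e.\ $(\lambda,\omega)$, and $L(\lambda v_0)<1$ for some $\lambda$.
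\end{proof}

We may take $v_0$ in the support of the stationary law on $\Sp$. Then $L$ is nonconstant even on the rays through that support.

\section{Laws with Prescribed Index}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Use linear coordinates $z_1=\sum v_i$ and $z_2,\dots,z_d$, where the latter vanish at $(1,\dots,1)$. From now on, $e_1,\dots,e_d$ is the corresponding basis. After scaling, the section $\{z_1=1\}$ of $V$ contains $[-1,1]^{d-1}$ and lies in $[-R,R]^{d-1}$ for some $R\ge1$. Choose an integer $m>(4R)^{k-2}$, and put $\alpha=1/(4R)$, $\beta=1/(8Rm)$ and
$$a_i^0=2\operatorname{diag}\bigl(1,\underbrace{\alpha,\dots,\alpha}_{k-2},\beta,\underbrace{\beta/4,\dots,\beta/4}_{d-k}\bigr)+\frac im\,e_k\otimes e_1^*,\qquad1\le i\le m.$$
We take for $\mathcal U$ a small open box around $(a_i^0)$.

(1) Projectively, $a_i^0$ maps the section into the set where $|z_k-i/(2m)|\le1/(8m)$ and $|z_l|\le1/4$ for $l\ne1,k$. Hence all tuples in $\mathcal U$ consist of positive invertible matrices with pairwise disjoint cones.

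Let $K^0$ be the span of $e_{k+1},\dots,e_d$. We have $a_i^0V\cap(a_{i'}^0V+K^0)=\emptyset$ for $i\ne i'$. By compactness this persists for all nearby tuples and all subspaces near $K^0$. Each $(a_i^0)^{-1}$ contracts the graphs over $K^0$ towards $K^0$ by a factor at most $1/2$. So a small closed neighbourhood of $K^0$ is invariant under the inverses of every tuple in $\mathcal U$, and carries a stationary law. For Zariski dense tuples it thus contains $K_k(\omega)$ a.s., by Proposition \ref{prop:known}(ii). This gives $(S_k)$ with $\cB_n=\emptyset$.

Almost every tuple is Zariski dense. Indeed, $GL(d,\R)$ has Zariski dense semigroups with two generators, so the tuples whose products all lie on some hypersurface of a given degree form a proper algebraic subset.

Rescaling $z_1$ brings all $a_i^0$ as close as we wish to their common diagonal part. By the usual invariant cone argument, a law carried by a small neighbourhood of a positive diagonal matrix has exponents close to the logarithms of the diagonal entries. So if $\mathcal U$ is small, then for all weights $\gamma_1$ is close to $\log2$, and $\Theta_{k-1}$ is close to $(k-2)\log(4R)<\log m$. Both parts of Theorem \ref{thm:main} now apply to the uniform law.

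\smallskip
(2) Let $d=k=3$. For all weights, $\gamma_1-\gamma_2$ is close to $\log(4R)\in(0,\log m)$. So both inequalities occur on open sets of weights. By Corollary \ref{cor} and Theorem \ref{thm:main}, it remains to prove $(S_2)$ when $H(\mu)<\gamma_1-\gamma_2$. We use the transversality method of \cite{F,PS}, and regard letters as indices in $\{1,\dots,m\}$.

Let $x_w$ be the multiple of $[w]e_1$ with $z_1=1$. Let $y(\omega)$ be the limit of the multiples of $\Pi_n^{-1}e_3$ with $z_3=1$. For tuples in a complex neighbourhood of $(a_i^0)$, the projective maps $a_i$ send a complex polydisc around the section into a fixed compact subset of itself. The maps $a_i^{-1}$ do the same with a small polydisc around $e_3$. Hence $y(\omega)$ exists, and
$$\Phi(w,w',\omega)=\det\bigl(x_w,x_{w'},y(\omega)\bigr)$$
is a holomorphic function of the tuple, bounded uniformly in $w,w',\omega$. For Zariski dense tuples in $\mathcal U$, $y(\omega)$ a.s.\ spans $K_2(\omega)=\Pi_n^{-1}K_2(\theta^n\omega)$, by part (1).

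Let $t_i$ be the $(2,1)$ entry of $a_i/2$. If only the $t_i$ are moved away from the base tuple, then $y(\omega)=e_3$, and for words of length $n$
$$\Phi(w,w',\omega)=\sum_{l=1}^n\alpha^{l-1}(t_{i'_l}-t_{i_l}),$$
where $i_l$ and $i_l'$ are the $l$-th letters from the end of $w$ and $w'$. If $i_1\ne i_1'$, the derivative in $t_{i_1'}$ is at least $1-\alpha/(1-\alpha)\ge2/3$. By Cauchy's estimates it stays above $1/2$ on a small box $\mathcal U$, uniformly in $w,w',\omega$. Therefore, for words with different last letters,
\begin{equation}\label{eq:trans}
\operatorname{Leb}\{(a_i)\in\mathcal U:\ |\Phi(w,w',\omega)|\le\eta\}\le C\eta.
\end{equation}
By \eqref{eq:pos}, the section of $[w]V$ has diameter at most $C\sigma_2([w])/\sigma_1([w])$. So if $[w]V$ meets $[w']V+\R y(\omega)$, then
\begin{equation}\label{eq:coll}
|\Phi(w,w',\omega)|\le C_3\max\Bigl(\frac{\sigma_2([w])}{\sigma_1([w])},\frac{\sigma_2([w'])}{\sigma_1([w'])}\Bigr),
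\end{equation}
with $C_3$ uniform on $\mathcal U$.

Fix positive weights, and rationals $H(\mu)<h<g$. Call a word of length $n$ \emph{heavy} if its probability is at least $e^{-hn}$; there are at most $e^{hn}$ heavy words. Let $\cB_n$ consist of all $w\omega$ with $|w|=n$ for which one of the following holds:
\begin{enumerate}[(i)]
\item $w$ is not heavy;
\item $\sigma_2([w])>e^{-gn}\sigma_1([w])$;
\item $|\Phi(w,w',\omega)|\le C_3e^{-gn}$ for some heavy $w'$ of length $n$ with a different last letter.
\end{enumerate}
By \eqref{eq:coll}, these sets have the disjointness property required in $(S_2)$.

The probability of (i) decays exponentially by Cram\'er's theorem. By \eqref{eq:trans}, the probability of (iii) has integral at most $Ce^{(h-g)n}$ over $\mathcal U$. So for almost every tuple it is $O(e^{(h-g)n/2})$, simultaneously for all rational pairs $h,g$ as above. If such a tuple is Zariski dense and $H(\mu)<\gamma_1-\gamma_2$, choose $g<\gamma_1-\gamma_2$. Then the probability of (ii) decays exponentially by Proposition \ref{prop:known}(iii), and $(S_2)$ holds. Fubini's theorem completes the proof.
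\end{proof}

\section{Unbounded Support}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Enlarging $r$ strengthens $(b_r)$, so we may assume that $r$ is nonincreasing. Let $|\cdot|_1$ be the $\ell^1$-norm and $\Sigma=\{v\in V:|v|_1=1\}$. Choose a nondegenerate segment $[y,y+x]$ in the relative interior of $\Sigma$. For $i\ge1$ put $\epsilon_i=c4^{-i}$ and
$$b_iv=\epsilon_iv+(1-\epsilon_i)\Bigl(\sum_lv_l\Bigr)(y+2^{-i}x).$$
These matrices are positive and column stochastic, and $\|b_i^{-1}\|_1\le2/\epsilon_i$. For small $c$, the sets $b_i\Sigma$ are pairwise disjoint, and their union misses an open subset of $\Sigma$.

Choose $1\le t_1<t_2<\dots\to\infty$ with $t_1/t_2$ irrational and $r(t_i-\log d)\le\exp(-16^i)$. Let $\mu$ give mass $2^{-i}$ to $a_i=e^{t_i}b_i$. Only finitely many products have norm below a given bound, so the semigroup is closed. Its elements are positive, and $a_i$ has Perron root $e^{t_i}$. Thus $(C)$ holds.

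Write $[w]=e^{t(w)}b_w$ with $b_w$ column stochastic. By the Borel-Cantelli lemma, a.s.\ for all large $n$ the largest index in $w=(A_1,\dots,A_n)$ lies between $\frac12\log_2n$ and $3\log_2n$. In that case
$$\|b_w^{-1}\|_1\le(2n^6/c)^n\le e^{n^2}\le1/r(t(w)-\log d).$$
Hence, for large $C_0$, the set $\cG$ of sequences all of whose initial words satisfy $\|b_w^{-1}\|_1\,r(t(w)-\log d)\le C_0$ has positive probability. Put $q(w)=\Prob(w\omega\in\cG)$, so that $q(w)=\sum_a\mu(a)q(wa)$.

Let $f:\R^d\to[0,1]$ be a nonzero Lipschitz function whose support lies in $\{v\in V:1<|v|_1<2\}$ and misses all the cones $a_iV$. By cancelling last letters we see that the sets $[w]\supp f$ are pairwise disjoint. Define
$$L(v)=\sum_wq(w)\,f([w]^{-1}v).$$
The sum is locally finite and has at most one nonzero term at each point, so $L\in\Cb(V)$. At a point $av$ with $v\in V$, only words ending in $a$ contribute. Therefore
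$$\sum_a\mu(a)L(av)=\sum_w\sum_a\mu(a)\,q(wa)\,f([w]^{-1}v)=L(v).$$
The function $L$ vanishes where $|v|_1\le1$ and is positive where $f$ is, so it is not constant.

Suppose that the term of $w$ is nonzero somewhere on the sphere $|v|=e^s$. Then $t(w)-\log d\le s\le t(w)+\log2$, and $q(w)>0$. As a function of the direction, that term therefore has Lipschitz constant at most
$$C\|b_w^{-1}\|_1\le\frac{C}{r(t(w)-\log d)}\le\frac C{r(s)}.$$
Since $L$ is the supremum of its terms, $|L(e^sx)-L(e^sx')|\le C|x-x'|/r(s)$ for all $x,x'\in\Sp$ and $s\in\R$. This implies $(b_r)$.
\end{proof}

\end{document}
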